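# Polynomial-time tensor estimation from all unfoldings, and its optimality under the hypergraphic planted clique conjecture

Claude

*Autonomous unpublished manuscript*

The square spectral algorithm of Lee [1] uses the singular values of one unfolding of a tensor. This note determines what polynomial-time estimators can achieve using the singular values of all unfoldings together. The order is fixed, and the noise is i.i.d. Gaussian with known variance.

Section 1 gives one adaptive estimator and an explicit bound on its risk. Section 2 shows that the bound is optimal over every class defined by upper bounds on the singular value tails of unfoldings. This optimality holds up to an arbitrarily small power of the tensor size, and it assumes the hypergraphic planted clique conjecture at every order. The classes include Tucker, tensor train and hierarchical Tucker models with arbitrary dimensions and ranks, as well as models whose constraints cross. Section 3 applies the result to the loss at odd orders in [1].

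## 1 Theorem 1.1 and the proof

Fix $m\ge2$. We observe
$$\mathcal Y=\Theta+\mathcal E\in\mathbb R^{d_1\times\cdots\times d_m},\qquad N=d_1\cdots d_m\ge 2,$$
where $\mathcal E$ has i.i.d. $\mathcal N(0,1)$ entries. Algorithms use real arithmetic and may be randomized.

A *cut* is a partition $\{J,J^c\}$ of $[m]$ into two nonempty parts, which we denote by $J$. Let $\mathrm{Mat}_J(\Theta)$ be the corresponding unfolding. For a matrix $X$ with singular values $\lambda_1\ge\lambda_2\ge\cdots$, put
$$\mathrm{Tail}(X,r)=\sum_{i>r}\lambda_i^2,\qquad \mathrm{Tail}_J(\Theta,r)=\mathrm{Tail}(\mathrm{Mat}_J(\Theta),r).$$

A *profile* $\mathbf r=(r_J)$ assigns a positive integer to each cut. A *box* is an integer vector $k$ with $1\le k_l\le d_l$. Write $k_J=\prod_{l\in J}k_l$ and $|k|=k_1\cdots k_m$. The cut $J$ *binds* $k$ if
$$\min\{k_J,k_{J^c}\}>r_J,$$
that is, if its rank constraint is not automatic for tensors of size $k$. Let $\rho(k)$ be the smallest $r_J$ among the cuts that bind $k$, with $\rho(k)=\infty$ if there are none. Define
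$$\Psi(\mathbf r)=\max_{\text{boxes }k}\ \min\Big\{|k|,\ \rho(k)\sqrt{|k|}\Big\}. \tag{1}$$
The full box shows that $\Psi(\mathbf r)\ge\sqrt N$.

**Theorem 1.1 (Estimation accuracy from all unfoldings).** For every $\epsilon>0$, there is a polynomial-time estimator $\hat\Theta$ such that, for every tensor $\Theta$,
$$\mathbb E\|\hat\Theta-\Theta\|_F^2\le C_{m,\epsilon}\min_{\mathbf r}\Big\{\max_J\mathrm{Tail}_J(\Theta,r_J)+N^{\epsilon}\,\Psi(\mathbf r)\Big\}. \tag{2}$$

The estimator is not given a profile. No incoherence, signal strength or singular value gap is assumed.

*Proof.* Throughout, $\lesssim$ hides constants depending on $m$ and $\epsilon$, and we may take $\epsilon\le1$. For a set $\mathcal J$ of cuts, let $\mathrm{Vol}(\mathcal J,\mathbf r)$ be the largest volume of a box that no cut in $\mathcal J$ binds. This definition also makes sense for real $r_J\ge1$.

Given $\gamma\ge1$ and a box $k$, set $k_l'=\max\{1,\lfloor k_l/\gamma\rfloor\}$. Then $|k'|\ge(2\gamma)^{-m}|k|$ and $k_J'\le\max\{1,k_J/\gamma\}$. Consequently,
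$$\mathrm{Vol}(\mathcal J,\gamma\mathbf r)\le(2\gamma)^m\,\mathrm{Vol}(\mathcal J,\mathbf r),\qquad \Psi(2\mathbf r)\le4^m\Psi(\mathbf r). \tag{3}$$

**Independent copies.** There are $T=2^{m-1}-1$ cuts. Put $K=T+2$, draw independent standard Gaussian tensors $\mathcal G_1,\dots,\mathcal G_K$ with average $\bar{\mathcal G}$, and set
$$\mathcal Y_t=\mathcal Y+\sqrt K(\mathcal G_t-\bar{\mathcal G}).$$
These tensors are independent, each with law $\mathcal N(\Theta,KI)$.

**The order of the cuts.** First fix a profile. List the cuts as $J_1,\dots,J_T$ in nondecreasing order of $r_J$. Let
$$V_t=\mathrm{Vol}(\{J_1,\dots,J_t\},\mathbf r),\qquad V_0=N.$$
By (1), $V_T\le\Psi(\mathbf r)$. Let $t_*$ be the first index with $V_{t_*}\le\Psi(\mathbf r)$.

A box attaining $V_{t-1}$ has $\rho(k)\ge r_{J_t}$. For $t\le t_*$ its volume exceeds $\Psi(\mathbf r)$, so (1) forces
$$r_{J_t}\sqrt{V_{t-1}}\le\Psi(\mathbf r),\qquad 1\le t\le t_*. \tag{4}$$

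**The estimator for this profile.** Start with $\Pi_0=I$. For $t=1,\dots,t_*$, do the following.

1. Apply Lemma 1 below to $\mathrm{Mat}_{J_t}(\Pi_{t-1}\mathcal Y_t)/\sqrt K$ with rank $r_{J_t}$. It returns subspaces $U_t,U_t'$ on the two sides of the cut.
2. Form $Q_t=(I-P_{U_t})\otimes(I-P_{U_t'})$, where $P_U$ is the orthogonal projection onto $U$.
3. Let $\Pi_t$ be the spectral projection of $Q_1+\cdots+Q_t$ on $[0,\eta]$. Here $\eta$ is the constant of Lemma 2 for the exponent $\epsilon/2$.

The output is $\hat\Theta_{\mathbf r}=\Pi_{t_*}\mathcal Y_{T+1}$.

The subspaces $U_t,U_t'$ have dimension $O(r_{J_t}\log N)$. Lemma 2 and (3) therefore give the deterministic bound
$$\operatorname{rank}\Pi_t\lesssim N^{\epsilon/2}(\log N)^mV_t. \tag{5}$$

Write $B$ for the expression in braces in (2), and put $b_t=\mathbb E\|(I-\Pi_t)\Theta\|_F^2$. We have
$$\begin{aligned}
\mathrm{Tail}_{J}(\Pi_{t-1}\Theta,r_J)&\le2\,\mathrm{Tail}_{J}(\Theta,r_J)+2\|(I-\Pi_{t-1})\Theta\|_F^2,\\
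\|Q_t\Theta\|_F^2&\le2\|Q_t\Pi_{t-1}\Theta\|_F^2+2\|(I-\Pi_{t-1})\Theta\|_F^2.
\end{aligned}$$
The projection $\Pi_{t-1}$ is independent of $\mathcal Y_t$. Applying Lemma 1 conditionally, and then (4) and (5), gives
$$\mathbb E\|Q_t\Theta\|_F^2\lesssim b_{t-1}+B.$$
Moreover, $I-\Pi_t\preceq\eta^{-1}(Q_1+\cdots+Q_t)$. Since $b_0=0$ and the number of steps is bounded, induction yields $b_t\lesssim B$ for all $t\le t_*$. Hence
$$\mathbb E\|\hat\Theta_{\mathbf r}-\Theta\|_F^2=\underbrace{b_{t_*}}_{\text{bias}}+\underbrace{K\,\mathbb E\operatorname{rank}\Pi_{t_*}}_{\text{variance}}\lesssim B. \tag{6}$$

**Selection of the profile.** Compute $\hat\Theta_{\mathbf r}$ for all profiles whose entries are powers of two not exceeding $2N$. There are $O((\log N)^T)$ of them. Let $\hat\Theta$ be the candidate closest to the unused copy $\mathcal Y_K$.

For each candidate profile $\mathbf r$,
$$\|\hat\Theta-\Theta\|_F^2\le\|\hat\Theta_{\mathbf r}-\Theta\|_F^2+2\sqrt K\,\zeta\,\|\hat\Theta-\hat\Theta_{\mathbf r}\|_F.$$
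Given the candidates, $\zeta$ is the largest absolute value among $O((\log N)^T)$ standard Gaussian variables. Thus $\mathbb E\zeta^2\lesssim\log N$, and
$$\mathbb E\|\hat\Theta-\Theta\|_F^2\lesssim\mathbb E\|\hat\Theta_{\mathbf r}-\Theta\|_F^2+\log N.$$
Any profile may be capped at $N$ and rounded up to powers of two. By (3) and the monotonicity of $\Psi$, this increases $B$ by at most a constant factor. Now (6) proves (2).

The algorithm enumerates the $N$ boxes and performs polylogarithmically many spectral decompositions of matrices of size at most $N$. It therefore runs in polynomial time. $\square$

The first lemma shows that the cost of using a cut depends only on the dimension of the remaining subspace, whatever the shape of the unfolding.

**Lemma 1 (One unfolding inside a subspace).** Let $\Pi$ be a known orthogonal projection of rank $V$ on $\mathbb R^{a\times b}$, where $ab=N$. Suppose we observe $W=X+Z$, where $X$ is fixed, $Z=\Pi G$, and $G$ is standard Gaussian. Given $r\ge1$, one can compute in polynomial time subspaces $U,U'$ of dimension $O(r\log N)$ such that
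$$\mathbb E\|(I-P_U)X(I-P_{U'})\|_F^2\lesssim\mathrm{Tail}(X,r)+r\sqrt V\log N.$$

*Proof.* If $V=0$, use the SVD of $X$. Otherwise, the known matrices $\mathbb EZZ^\top$ and $\mathbb EZ^\top Z$ both have trace $V$.

Let $P_0$ be the spectral projection of $\mathbb EZZ^\top$ on $[0,\sqrt V]$. For $i\ge1$, let $P_i$ be its spectral projection on $(2^{i-1}\sqrt V,2^i\sqrt V]$. Define $P_i'$ in the same way from $\mathbb EZ^\top Z$. Split $W$ into the $O(\log N)$ orthogonal blocks
$$P_iW\ \ (i\ge1),\qquad P_0WP_i'\ \ (i\ge1),\qquad P_0WP_0'.$$

**Blocks of the first two kinds.** Transpose the block if it is of the second kind. In an orthonormal basis of the range of $P_i$ or $P_i'$, it is a matrix $\tilde W=\tilde X+\tilde Z$ with $n$ rows. The noise $\tilde Z$ is centered Gaussian with covariance at most the identity. The trace bound gives
$$n\le\sqrt V,\qquad n\,\|\mathbb E\tilde Z\tilde Z^\top\|_{\rm sp}\le2V. \tag{7}$$
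Let $\hat P$ project onto the top $\min\{r,n\}$ eigenvectors of $\tilde W\tilde W^\top-\mathbb E\tilde Z\tilde Z^\top$. We claim that
$$\mathbb E\|(I-\hat P)\tilde X\|_F^2\lesssim\mathrm{Tail}(\tilde X,r)+r\sqrt V. \tag{8}$$
This is trivial for $n\le r$, so assume $n>r$.

Put $F=\tilde Z\tilde Z^\top-\mathbb E\tilde Z\tilde Z^\top$ and $f=\mathbb E\|F\|_{\rm sp}$. Let $\tilde Z'$ be an independent copy of $\tilde Z$, and let $\tilde G$ be an independent standard Gaussian matrix of the same size. Then
$$f\le\mathbb E\|\tilde Z\tilde Z^\top-\tilde Z'\tilde Z'^\top\|_{\rm sp}\le2\,\mathbb E\|\tilde Z\tilde Z'^\top\|_{\rm sp}\le2\,\mathbb E\|\tilde Z\tilde G^\top\|_{\rm sp}.$$
The first step is Jensen's inequality. The second uses that $(\tilde Z\pm\tilde Z')/\sqrt2$ are again independent copies. The third is Jensen's inequality after writing $\tilde G$ as $\tilde Z'$ plus an independent centered Gaussian matrix.

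Chevet's inequality [13] gives $\mathbb E\|A\tilde G^\top\|_{\rm sp}\lesssim\|A\|_F+\sqrt n\|A\|_{\rm sp}$ for fixed $A$. By (7),
$$\mathbb E\|\tilde Z\|_F^2\le2V,\qquad \mathbb E\|\tilde Z\|_{\rm sp}^2\le2V/n+f.$$
Thus $f\lesssim\sqrt V+\sqrt{nf}$, and so $f\lesssim\sqrt V$.

Write $\tilde X=X_r+R$, where $X_r$ is a best rank-$r$ approximation. Let $P^*$ and $P^{**}$ project onto its $r$ left and right singular vectors. Put $x=\|(I-\hat P)\tilde X\|_F$. Comparing the optimal projection $\hat P$ with $P^*$ gives
$$x^2\le\|R\|_F^2+2\langle(\hat P-P^*)\tilde X,\tilde Z\rangle+2r\|F\|_{\rm sp}.$$
Since $(\hat P-P^*)X_r=-(I-\hat P)X_r$, the inner product is at most
$$(x+\|R\|_F)\|\tilde ZP^{**}\|_F+\sqrt{2r}\,\|\tilde ZR^\top\|_F.$$
The covariance bound gives $\mathbb E\|\tilde ZP^{**}\|_F^2\le nr$ and $\mathbb E\|\tilde ZR^\top\|_F^2\le n\|R\|_F^2$. Therefore $\mathbb Ex^2\lesssim\|R\|_F^2+nr+rf$, which proves (8).

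**The last block.** Write it as $X_0+Z_0$. For a centered Gaussian matrix, the matrix Gaussian series bound [14, Section 4.1] states that
$$\mathbb E\|Z_0\|_{\rm sp}^2\lesssim\log(a+b)\,\max\{\|\mathbb EZ_0Z_0^\top\|_{\rm sp},\|\mathbb EZ_0^\top Z_0\|_{\rm sp}\}.$$
Here the right side is $O(\sqrt V\log N)$. Let $\hat X$ be the rank-$r$ truncated SVD of the block. Comparing it with a best rank-$r$ approximation of $X_0$ gives
$$\|\hat X-X_0\|_F^2\le\mathrm{Tail}(X_0,r)+2\sqrt{2r}\,\|Z_0\|_{\rm sp}\Big(\|\hat X-X_0\|_F+\mathrm{Tail}(X_0,r)^{1/2}\Big).$$
The projection onto the column space of $\hat X$ thus satisfies (8), with $r\sqrt V\log N$ in place of $r\sqrt V$.

Let $U$ be the sum of the subspaces found for the first kind of block and for the last block. Let $U'$ be the sum of those found for the second kind. Then $P_U$ commutes with every $P_i$, and $P_{U'}$ commutes with every $P_i'$. The total squared error is therefore at most the sum of the block errors. The block tails sum to at most $\mathrm{Tail}(X,r)$, because each block of a rank-$r$ matrix has rank at most $r$. $\square$

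Lemma 1 places the signal near a sum of two subspaces, one for each side of the cut. The projections obtained from different cuts need not commute. The second lemma shows that their approximate intersection is nevertheless hardly larger than a box.

**Lemma 2 (Dimension of an approximate intersection).** For every $\epsilon\in(0,1]$, there are constants $\eta,C>0$, depending only on $m$ and $\epsilon$, with the following property. For each $J$ in a set $\mathcal J$ of cuts, let
$$Q_J=(I-P_{U_J})\otimes(I-P_{U_J'}),\qquad \dim U_J,\ \dim U_J'\le s_J,$$
where $s_J\ge1$. Then $H=\sum_{J\in\mathcal J}Q_J$ has at most $CN^\epsilon\,\mathrm{Vol}(\mathcal J,\mathbf s)$ eigenvalues in $[0,\eta]$.

*Proof.* Put $\delta=\epsilon/(3m^2)$, $w=2N^\delta$ and $\eta=\frac12(\delta^2/48)^{1/\delta}$. We may assume that the spectral subspace in question is nonzero. We compress its modes until it nearly fills the ambient space.

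At each stage we have a box $n$, subspaces $U_J,U_J'$ as above in the tensor space of size $n$, and a projection $\Pi$ of rank $V\ge1$ with
$$\operatorname{tr}(\Pi H)\le\theta V. \tag{9}$$
Initially $n=(d_1,\dots,d_m)$, $\Pi$ is the spectral projection, and $\theta=\eta$.

Write $\Pi=EE^\top$ with $E^\top E=I_V$. For a mode $l$, split the rows of $E$ into blocks $E_1,\dots,E_{n_l}$ according to their $l$th index. Put
$$M_l=\sum_aE_aE_a^\top.$$
This partial trace of $\Pi$ has trace $V$ and rank at most $n_lV$. Let $\mu_lV$ be the sum of its eigenvalues that do not exceed $n_l/w$.

**Compression step.** Suppose that some mode has $n_l\ge w$ and $\mu:=\mu_l\ge\delta$. Set $n_l'=\lceil n_l/w\rceil$, so that $n_l'\le N^{-\delta}n_l$.

Let $G$ be an $n_l'\times n_l$ matrix with i.i.d. $\mathcal N(0,1/n_l')$ entries, acting on mode $l$. Put $X=(G\otimes I)E$. Let $P$ be the spectral projection of $M_l$ on $[0,n_l/w]$, and put $F_a=PE_a$. Then
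$$X^\top X\succeq W:=X^\top(I\otimes P)X=\sum_{a,b}(G^\top G)_{ab}F_a^\top F_b.$$
We have $\mathbb E\operatorname{tr}W=\mu V$. We also have
$$\mathbb E\,(G^\top G)_{ab}(G^\top G)_{ce}=\mathbb 1_{a=b}\mathbb 1_{c=e}+\frac{\mathbb 1_{a=c}\mathbb 1_{b=e}+\mathbb 1_{a=e}\mathbb 1_{b=c}}{n_l'}.$$
It follows that
$$\mathbb E\|W\|_F^2\le\Big\|\sum_aF_a^\top F_a\Big\|_F^2+\frac2{n_l'}\sum_{a,b}\|F_a^\top F_b\|_F^2\le3\mu V.$$
For the last step, $\sum_aF_a^\top F_a\preceq I$ has trace $\mu V$, and the double sum equals $\operatorname{tr}[(PM_l)^2]\le\mu Vn_l/w$.

Let $V'$ count the eigenvalues of $W$ that are at least $\mu/2$. Their expected sum is at least $\mu V/2$. By Cauchy–Schwarz, $\mathbb EV'\ge\mu V/12$.

Next put
$$\xi=\sum_{J\in\mathcal J}\|(G\otimes I)Q_JE\|_F^2.$$
By (9), $\mathbb E\xi\le\theta V$. Hence some realization of $G$ satisfies $V'-\mu\xi/(24\theta)\ge\mu V/24$. For this realization,
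$$V'\ge\delta V/24,\qquad \xi\le24\theta V'/\mu. \tag{10}$$

Let the columns of $D$ be the corresponding $V'$ orthonormal eigenvectors of $W$. Define
$$E'=XD(D^\top X^\top XD)^{-1/2},\qquad \Pi'=E'E'^\top.$$
For each cut, replace the subspace on the side containing $l$ by its image under $G\otimes I$. Its dimension does not increase. Denote the resulting operators by $Q_J'$ and $H'$.

The map $G\otimes I$ sends $\ker Q_J$ into $\ker Q_J'$. Thus $Q_J'X=Q_J'(G\otimes I)Q_JE$. Since $D^\top X^\top XD\succeq(\mu/2)I$, (10) gives
$$\operatorname{tr}(\Pi'H')\le\frac{2\xi}{\mu}\le\frac{48\theta}{\delta^2}V'.$$
So (9) holds in the smaller box, with $\theta$ multiplied by $48/\delta^2$.

Each step divides the volume of the box by at least $N^\delta$, so there are at most $1/\delta$ steps. When no step is possible,
$$\theta\le\tfrac12,\qquad V\ge(\delta/24)^{1/\delta}\,V_{\rm initial}. \tag{11}$$

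**The final subspace nearly fills its box.** For $A\subseteq[m]$, let $S(A)$ be the entropy of the eigenvalues of the partial trace of $\Pi/V$ over $A^c$. Strong subadditivity [15] states that
$$S(A)+S(A')\ge S(A\cup A')+S(A\cap A').$$
Apply it with $A=[l]$ and $A'=[m]\setminus\{l\}$, and sum over $l$. This gives
$$\log V=S([m])\ge\sum_{l=1}^mc_l,\qquad c_l:=S([m])-S([m]\setminus\{l\}). \tag{12}$$

If $\nu_i$ are the nonzero eigenvalues of $M_l$, then $c_l=V^{-1}\sum_i\nu_i\log\nu_i$. There are at most $n_lV$ of them. If $n_l<w$, convexity of $x\log x$ gives
$$c_l\ge-\log n_l\ge\log n_l-2\log w.$$
Otherwise $\mu_l<\delta$, because no compression step is possible. Applying convexity to the small eigenvalues only,
$$c_l\ge(1-\mu_l)\log\frac{n_l}{w}+\mu_l\log\frac{\mu_l}{n_l}\ge\log n_l-3\log w-1.$$
Here we used $\mu_l\log n_l\le\delta\log N\le\log w$. Substituting both cases into (12) yields
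$$|n|\le(ew^3)^mV. \tag{13}$$

**The final box is almost unconstrained.** For every $J\in\mathcal J$, (9) and (11) imply
$$\frac V2\le\operatorname{tr}\big(\Pi(I-Q_J)\big)\le s_J(n_J+n_{J^c})\le\frac{2s_J|n|}{\min\{n_J,n_{J^c}\}}.$$
By (13), $\min\{n_J,n_{J^c}\}\le\gamma s_J$ with $\gamma=4(ew^3)^m$. Therefore (3) gives
$$V\le|n|\le(2\gamma)^m\,\mathrm{Vol}(\mathcal J,\mathbf s)\lesssim N^{3m^2\delta}\,\mathrm{Vol}(\mathcal J,\mathbf s).$$
Together with (11), this proves the lemma. $\square$

## 2 Theorem 2.1 and the proof

We assume the following standard conjecture [6, 11].

**Conjecture (Hypergraphic planted clique).** Fix any $M\ge3$ and $c>0$. Consider an $M$-uniform hypergraph on $v$ vertices whose edges are present independently with probability $1/2$. Under the alternative, a clique is planted on a uniformly random set of $\kappa\le v^{1/2-c}$ vertices. No sequence of randomized polynomial-time tests, possibly non-uniform, has both error probabilities tending to zero along a subsequence $v\to\infty$.

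For each cut, let $\tau_J:\{1,2,\dots\}\to[0,\infty]$ be any function with $\tau_J(i)=0$ for $i\ge N$. Define
$$\begin{aligned}
\mathcal C(\tau)&=\{\Theta:\ \mathrm{Tail}_J(\Theta,i)\le\tau_J(i)\text{ for all }J\text{ and }i\ge1\},\\
\Phi(\tau)&=\min_{\mathbf r}\Big\{\max_J\tau_J(r_J)+\Psi(\mathbf r)\Big\}.
\end{aligned}$$

**Theorem 2.1 (Optimality over every class of unfolding spectra).** Assume the conjecture, and fix $m\ge2$ and $\epsilon>0$. Take any sequence of dimensions with $N\to\infty$ and any sequence of bounds $\tau$. Every polynomial-time estimator, even one that knows $\tau$, satisfies
$$\sup_{\Theta\in\mathcal C(\tau)}\mathbb E\|\hat\Theta-\Theta\|_F^2\ge N^{-\epsilon}\,\Phi(\tau)$$
for all large $N$. The estimator of Theorem 1.1 has risk at most $C_{m,\epsilon}N^\epsilon\Phi(\tau)$ on every such class.

In particular, up to these factors, $\Psi(\mathbf r)$ is the optimal polynomial-time risk under the constraints $\operatorname{rank}\mathrm{Mat}_J(\Theta)\le r_J$.

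*Proof.* The upper bound is (2). For the lower bound, put $R=\Phi(\tau)/2\ge\sqrt N/2$. Let $r_J$ be the least $i$ with $\tau_J(i)\le R$. The definition of $\Phi$ gives $\Psi(\mathbf r)\ge R$. Hence some box satisfies
$$R\le\min\{|k|,\rho(k)\sqrt{|k|}\}.$$

Let $\Theta$ be supported on $[k_1]\times\cdots\times[k_m]$, with $\|\Theta\|_F^2\le R$. Suppose that its CP rank is at most $\rho(k)$, meaning that it is a sum of at most $\rho(k)$ rank-one tensors. If $J$ binds $k$, the rank of $\mathrm{Mat}_J(\Theta)$ is at most $\rho(k)\le r_J$. Otherwise it is at most $\min\{k_J,k_{J^c}\}\le r_J$.

Thus $\mathrm{Tail}_J(\Theta,i)=0$ for $i\ge r_J$. For $i<r_J$, the tail is at most $R<\tau_J(i)$. So $\Theta\in\mathcal C(\tau)$, and Lemma 3 with exponent $\epsilon/2$ completes the proof.

For exact rank constraints, take $\tau_J(i)=\infty$ for $i<\min\{r_J,N\}$ and zero otherwise. Then $\Phi(\tau)=\Psi(\mathbf r)$. $\square$

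**Lemma 3 (Many hidden spikes in a box).** Assume the conjecture and fix $\epsilon>0$. Let $k$ be a box of volume $V$, let $\rho\in\{1,2,\dots,\infty\}$, and suppose that
$$\sqrt N/2\le R\le\min\{V,\rho\sqrt V\}.$$
For all large $N$, every polynomial-time estimator has worst-case risk at least $N^{-\epsilon}R$ over the tensors supported in $k$ with CP rank at most $\rho$ and squared norm at most $R$.

*Proof.* Suppose that an estimator does better along a subsequence. Set
$$\delta=\frac{\min\{\epsilon,1\}}{3m+10},\qquad n=\lceil N^\delta\rceil,\qquad a_l=\lfloor\log_nk_l\rfloor,\qquad M=\sum_la_l.$$
Then $Vn^{-m}\le n^M\le V$. Since $V\ge\sqrt N/2$, we have $4\le M\le1/\delta$ for large $N$. Pass to a subsequence on which $M$ is constant and $n$ is strictly increasing.

Define
$$\kappa=\lfloor n^{1/2-1/M}\rfloor,\qquad \mu=\frac1{\sqrt2\log n},\qquad \beta=\mu^2\kappa^M,\qquad q=\Big\lceil\frac{R}{n^{m+2}\sqrt V}\Big\rceil.$$
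We have $\beta\asymp n^{M/2-1}/\log^2n$ and $q\le\min\{2n^{M/2-2},\,3R/\sqrt V\}$. Consequently, for large $N$,
$$q\le\rho,\qquad \frac\beta q\gtrsim\frac n{\log^2n},\qquad Rn^{-2m-3}\le q\beta=o(R). \tag{14}$$
In particular, the assumed risk is $o(q\beta)$.

**From a hypergraph to one spike.** Take an instance of the conjecture with $Mn$ vertices and clique size $\kappa$. Split the vertices into $M$ fixed parts of size $n$. The edges with one vertex in each part form a binary tensor of order $M$.

We convert its entries as in [12]. Let $f$ and $f_1$ be the densities of $\mathcal N(0,1)$ and $\mathcal N(1/\log n,1)$, conditioned on $|x|\le\frac12\log n$. Since $f_1\le(e^{1/2}+o(1))f$, the function $f_0=2f-f_1$ is a density. Replace each bit $b$ by a sample from $f_b$. A fair bit then has density $f$. The conditioning changes the joint law of all entries by $o(1)$ in total variation, so we ignore it.

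Group the modes to obtain a tensor of size $n^{a_1}\times\cdots\times n^{a_m}$. Place it in the box $k$, and fill all other entries of the full tensor with fresh noise. Call the result $\mathcal X$. With a fresh standard Gaussian tensor $\mathcal G$, put $\mathcal X_\pm=(\mathcal X\pm\mathcal G)/\sqrt2$.

Under the null, $\mathcal X_+$ and $\mathcal X_-$ are independent standard Gaussian tensors. Under the alternative, they are two observations of a rank-one tensor $\mathcal T_1$ with independent standard noise. This tensor equals $\mu$ on the clique entries and zero elsewhere. Always $\|\mathcal T_1\|_F^2\le\beta$, and with probability $1-o(1)$ we have $\|\mathcal T_1\|_F^2\ge(2M)^{-M}\beta$.

**The test.** Draw independent copies $\mathcal T_2,\dots,\mathcal T_q$ from the law of the planted tensor. Run the estimator on $\mathcal X_++\sum_{s\ge2}\mathcal T_s$, and put
$$\mathcal D=\hat\Theta-\sum_{s\ge2}\mathcal T_s.$$
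Reject the null if $\langle\mathcal D,\mathcal X_-\rangle>n^{1/4}\|\mathcal D\|_F$. Under the null, $\mathcal D$ is independent of $\mathcal X_-$, so this happens with probability $o(1)$.

Under the alternative, the signal given to the estimator is $\Theta=\sum_{s\le q}\mathcal T_s$. Let $\Gamma$ be the Gram matrix of the $\mathcal T_s$. Two independent cliques share at least $j$ vertices with probability at most $(\kappa^2/n)^j/j!\le1/j!$. Their overlap therefore has bounded moments, and $\mathbb E\Gamma_{ss'}^2\lesssim\mu^4$ for $s\ne s'$. Bounding the off-diagonal part in Frobenius norm gives
$$\mathbb E\|\Gamma\|_{\rm sp}\le\beta+O(q\mu^2)\lesssim\beta. \tag{15}$$

Since $\|\Theta\|_F^2\le q\|\Gamma\|_{\rm sp}$, the event $\Omega=\{\|\Theta\|_F^2\le R\}$ has probability $1-o(1)$ by (14). On this event, $\Theta$ belongs to the class in the lemma. Thus $\Delta=\hat\Theta-\Theta$ satisfies
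$$\mathbb E\big[\|\Delta\|_F^2\,\mathbb 1_\Omega\big]=o(q\beta).$$

The spikes are exchangeable, and $\Delta$ and $\Omega$ depend on them only through their sum. Also, $\sum_s\langle\Delta,\mathcal T_s\rangle^2\le\|\Gamma\|_{\rm sp}\|\Delta\|_F^2$. By Cauchy–Schwarz and (15),
$$\begin{aligned}
\mathbb E\big[|\langle\Delta,\mathcal T_1\rangle|\,\mathbb 1_\Omega\big]
&=\frac1q\,\mathbb E\Big[\sum_s|\langle\Delta,\mathcal T_s\rangle|\,\mathbb 1_\Omega\Big]\\
&\le\frac1{\sqrt q}\,\mathbb E\big[\|\Gamma\|_{\rm sp}^{1/2}\|\Delta\|_F\,\mathbb 1_\Omega\big]=o(\beta).
\end{aligned}$$
Now $\mathcal D=\mathcal T_1+\Delta$. With probability $1-o(1)$, we have $\langle\mathcal D,\mathcal T_1\rangle\gtrsim\beta$ and $\|\mathcal D\|_F\le2\sqrt{q\beta}$. By (14),
$$\frac{\langle\mathcal D,\mathcal T_1\rangle}{\|\mathcal D\|_F}\gtrsim\frac{\sqrt n}{\log n}.$$
The noise in $\mathcal X_-$ is independent of $(\mathcal D,\mathcal T_1)$. Hence the test rejects with probability $1-o(1)$. Its running time is polynomial in $n$, which contradicts the conjecture. $\square$

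## 3 Illustrative tables of the error rate vs. $m$

Let $d_1=\cdots=d_m=d$ and $h=\lfloor m/2\rfloor$. Table 1 evaluates (1) for four models. Unconstrained cuts are given $r_J=N$.

| Unfoldings of rank at most $r$ | Order of $\Psi$, capped at $d^m$ |
|---|---|
| One square unfolding, as used in [1] | $rd^{\lceil m/2\rceil}$ |
| All single-mode unfoldings (Tucker) | $rd^{m/2}+r^m$ |
| All prefix unfoldings (tensor train), odd $m$ | $rd^{m/2}+r^2d$ |
| All unfoldings | $rd^{m/2}+r^{m/h}$ |

Table 1: Optimal polynomial-time squared error, up to $d^{\pm\epsilon}$ and under the conjecture.

In each row, $\Psi\asymp\min\{d^m,\,rd^{m/2}+V_*\}$, where $V_*$ is the largest volume of a box that no cut binds. The first row is immediate. The others follow from these bounds on such a box.

- **Tucker.** Either every $k_l\le r$, or $|k|\le rd$. The cube of side $\min\{r,d\}$ is allowed.
- **Tensor train.** Split at the first prefix whose product exceeds $r$, if there is one. This gives $|k|\le r^2d$. For the matching bound, put $d$ in the middle mode and a product of order $\min\{r,d^h\}$ on each side.
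- **All unfoldings.** If $k_{J^c}\le r$ for some $|J|=h$, then $|k|\le rd^h$. Otherwise $k_J\le r$ for all $|J|=h$, and multiplying these inequalities gives $|k|\le r^{m/h}$. The cube of side $\min\{\lfloor r^{1/h}\rfloor,d\}$ is allowed.

A tensor of CP rank $r$ belongs to the last model. This shows how much of the odd-order loss in square unfolding can be removed.

**Corollary 3.1 (CP rank).** Over all tensors of CP rank at most $r$, the estimator of Theorem 1.1 has risk
$$\lesssim N^\epsilon\min\{d^m,\ rd^{m/2}+r^{m/h}\}.$$

1. Under the conjecture, this is optimal in polynomial time up to $N^{O(\epsilon)}$ for all $r$ when $m$ is even. For odd $m$, the same holds when $r\le d^{m(m-1)/(2(m+1))}$.
2. Let $r\ge d^c$ for a constant $c>0$, and put $A=\min\{d^m,r^{m/h}\}$. Suppose that a polynomial-time estimator has risk $o(A)$ on this class. Then, for some $k=d^{\Theta(1)}$ with $r/k^h\to\infty$, a polynomial-time test on $(\mathbb R^k)^{\otimes m}$ accepts every tensor of CP rank at most $r$ with probability at least $0.9$. It accepts a standard Gaussian tensor with probability $o(1)$.

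*Proof.* The upper bound follows from Table 1. In the ranges of part 1, the minimum is $O(\min\{d^m,rd^{m/2}\})$. Lemma 3 with the full box and $\rho=r$ gives the matching bound.

For part 2, let $R=o(A)$ be the risk and put $k=\lceil(100R+\sqrt A)^{1/m}\rceil$. Then $k^m=o(A)$. Given $\mathcal T$, pad it with zeros, add standard Gaussian noise, and accept if $\|\hat\Theta-\mathcal T\|_F^2\le k^m/10$. Markov's inequality handles tensors of rank at most $r$.

If $\mathcal T$ is standard Gaussian, its conditional law given the observation is Gaussian with covariance $I/2$. A Gaussian measure gives the most mass to the ball centered at its mean. The acceptance probability is therefore at most $\mathbb P(\chi^2_{k^m}\le k^m/5)=o(1)$. $\square$

For odd $m$ and larger ranks, part 2 is a barrier to improvement rather than a lower bound under the conjecture. Rank methods based on linear maps to matrices cannot go beyond $O(k^h)$ [17]. To our knowledge, no test as in part 2 is known at odd orders; see [18] for $m=3$.

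Finally, consider the permuted Lipschitz model of [1], with a fixed Lipschitz constant and Gaussian noise. Lemma 4 of [1] bounds the single-mode tails at rank $k$ by $O(d^m/k^2)$. Taking $k\asymp\min\{d^{m/6},d^{m/(m+2)}\}$ in the Tucker row gives
$$\mathbb E\,\mathcal R(\Theta,\hat\Theta):=\frac1{d^m}\mathbb E\|\hat\Theta-\Theta\|_F^2\lesssim N^\epsilon\big(d^{-m/3}+d^{-2m/(m+2)}\big).$$

| $m$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| Square spectral [1] | 2/3 | 2/3 | 1 | 1 | 6/5 | 6/5 |
| Theorem 1.1 | 2/3 | 1 | 4/3 | 10/7 | 3/2 | 14/9 |
| MLE bound quoted in [1] | 1 | 6/5 | 4/3 | 10/7 | 3/2 | 14/9 |

Table 2: Exponent $a$ in the bound $d^{-a}$ on $\mathcal R$, omitting $\epsilon$. The Lipschitz class is smaller than the corresponding class $\mathcal C(\tau)$, so Theorem 2.1 gives no lower bound for it.

**Earlier work.** Square reshaping is due to Mu, Huang, Wright and Goldfarb [3]. For rank one, unfolding was analyzed in [4], and the odd-order loss was removed in [5]. Zhang and Xia [6] treat Tucker models under a signal strength condition and relate their hardness to hypergraphic planted clique. Lee and Wang [2] obtain the computational rate $\sqrt N$, up to logarithms, for analytic latent variable tensors, whose effective rank is polylogarithmic. Kumar et al. [8] prove a Tucker bias–variance bound under a singular value gap condition, and [9] treats tensor trains with strong signal.

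The closest work at high rank is by Montanari and Sun [7], who study completion. Their unfolding method needs about $rd^{m/2}$ entries, for ranks up to $d^{3/4}$ when $m=3$ and up to $d^{m/2-1}$ for odd $m\ge5$. All these results concern particular rank structures. Theorems 1.1 and 2.1 cover arbitrary dimensions and arbitrary tail constraints, with matching exponents in the ranks.

The use of a centered Gram matrix on the short side of an unfolding follows [5, 7, 10]. The second-moment calculation in Lemma 2 is modeled on decoupling in quantum information theory [16], and (12) is the quantum form of Han's entropy inequality. The new steps are the bound on approximate intersections, the ordering of the cuts that leads to (1), and the matching lower bound for every class $\mathcal C(\tau)$.

## References

[1] C. Lee. Proof for the estimation accuracy of square spectral algorithm. Note, July 5, 2021.

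[2] C. Lee and M. Wang. Statistical and computational rates in high rank tensor estimation. arXiv:2304.04043, 2023.

[3] C. Mu, B. Huang, J. Wright, and D. Goldfarb. Square deal: Lower bounds and improved relaxations for tensor recovery. In *ICML*, 2014.

[4] E. Richard and A. Montanari. A statistical model for tensor PCA. In *NeurIPS*, 2014.

[5] S. B. Hopkins, J. Shi, and D. Steurer. Tensor principal component analysis via sum-of-squares proofs. In *COLT*, 2015.

[6] A. Zhang and D. Xia. Tensor SVD: Statistical and computational limits. *IEEE Transactions on Information Theory*, 64, 2018.

[7] A. Montanari and N. Sun. Spectral algorithms for tensor completion. *Communications on Pure and Applied Mathematics*, 71, 2018.

[8] S. Kumar, X. Luo, H. Xu, C. M. Madrid Padilla, O. H. Madrid Padilla, and D. Wang. Optimal bias-variance tradeoff in matrix and tensor estimation. arXiv:2509.17382, 2025.

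[9] Y. Zhou, A. R. Zhang, L. Zheng, and Y. Wang. Optimal high-order tensor SVD via tensor-train orthogonal iteration. *IEEE Transactions on Information Theory*, 68, 2022.

[10] T. T. Cai and A. Zhang. Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. *Annals of Statistics*, 46, 2018.

[11] Y. Luo and A. R. Zhang. Tensor clustering with planted structures: Statistical optimality and computational limits. *Annals of Statistics*, 50, 2022.

[12] Z. Ma and Y. Wu. Computational barriers in minimax submatrix detection. *Annals of Statistics*, 43, 2015.

[13] R. Vershynin. *High-Dimensional Probability*, Section 8.7. Cambridge University Press, 2018.

[14] J. A. Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 8, 2015.

[15] E. H. Lieb and M. B. Ruskai. Proof of the strong subadditivity of quantum-mechanical entropy. *Journal of Mathematical Physics*, 14, 1973.

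[16] A. Abeyesinghe, I. Devetak, P. Hayden, and A. Winter. The mother of all protocols: Restructuring quantum information's family tree. *Proceedings of the Royal Society A*, 465, 2009.

[17] K. Efremenko, A. Garg, R. Oliveira, and A. Wigderson. Barriers for rank methods in arithmetic complexity. In *ITCS*, 2018.

[18] P. K. Kothari, A. Moitra, and A. S. Wein. Overcomplete tensor decomposition via Koszul–Young flattenings. arXiv:2411.14344, 2024.
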